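\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\pr}{{\bf Pr}}
\newcommand{\etal}{{\it et al.}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\tilde O}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}

\title{A slow 2-dimensional instance for k-means++ and every other good seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The k-means++ method chooses $k$ data points by adaptive sampling and then improves them with Lloyd's k-means algorithm. Jaiswal, Jain and Yadav showed that two dimensions suffice to make the sampling stage miss the optimum with overwhelming probability. We show that two dimensions also suffice to make the second stage slow. Vattani's exponential lower bound in the plane does not give this, because it starts from centers placed by an adversary.

For $10\le k\le n^{1/2-\epsilon}$ we construct $n$ points in the plane on which Lloyd's algorithm, seeded by k-means++, takes $n^{\Omega(k)}$ iterations with high probability. This matches the upper bound $n^{O(k)}$, which holds for arbitrary initial centers. The same lower bound holds for {\em every} choice of $k$ data points whose cost is within a factor $n^{\epsilon}$ of optimal, so improving the seeding does not help. Nor does restarting: on a variant of the dataset, a run ends within $n^{o(\sqrt k)}$ iterations only with probability $n^{-\Omega(\sqrt k)}$.
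\end{abstract}

\section{Introduction}

We study the running time of the standard heuristic for the following problem.
\begin{quote}
{\bf (k-means problem)}: The input is a dataset $X$ of $n$ points in $\mathbb R^d$ and an integer $k$. The goal is a set $C$ of $k$ centers that minimizes $\phi_C(X)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2$. The minimum is denoted by $\OPT$. The {\em discrete} problem also requires $C\subseteq X$.
\end{quote}
Several points may share a location, and $n$ counts them all. The problem is NP-hard already for $d=2$~\cite{mnv12}. It is usually attacked with Lloyd's local search.
\begin{quote}
{\bf (k-means Algorithm)}: Start from $k$ centers. In one {\em iteration}, assign each point to its nearest center and then move each center to the mean of its points. Stop when no center moves.
\end{quote}
Ties are broken by a fixed order of the centers. A center that receives no points may either stay in place or be dropped. The starting centers most often come from the rule of Arthur and Vassilvitskii~\cite{av07}.
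\begin{quote}
{\bf (k-means++ seeding)}: Draw one data point uniformly. Then draw $k-1$ more, one at a time, giving each point a weight equal to its squared distance from the nearest point drawn so far.
\end{quote}

With bad starting centers, the k-means algorithm can return a poor solution, and it can take exponentially long to do so. The seeding controls the first danger, since its expected cost is $O(\log k)\cdot\OPT$. We ask whether it also controls the second, at least in the plane.

\subsection{Related work}
The factor $O(\log k)$ is tight in expectation~\cite{av07,adk09}, and Reddy~\cite{r26} recently determined its leading constant. Brunsch and R\"oglin~\cite{br13} gave high dimensional datasets on which a logarithmic factor occurs with overwhelming probability. Jaiswal, Jain and Yadav~\cite{jjy13} proved a bound of this kind in the plane, for a constant factor. Bhattacharya \etal~\cite{bja14} raised that factor to $\Omega(\log k)$. All these results concern the cost of the seeds.

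The number of iterations is at most $n^{O(kd)}$ from any start, by the bound of Inaba \etal~\cite{iki94} on the number of Voronoi partitions. Arthur and Vassilvitskii~\cite{av06} proved a lower bound of $2^{\Omega(\sqrt n)}$ in high dimension. They also showed that a superpolynomial bound persists there when the seeds are uniformly random data points. The work closest to ours is that of Vattani~\cite{v11}, who obtained $2^{\Omega(n)}$ iterations in the plane, with $k=\Theta(n)$ and specially placed centers. Manthey and van Rhijn~\cite{mr23} adapted his construction to the Hartigan--Wong method. After a random perturbation of the data, the expected number of iterations is polynomial~\cite{amr11}. We know of no earlier superpolynomial lower bound for k-means++ seeding in any fixed dimension.

\subsection{Main Results}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a universal constant $c>0$ with the following property. Fix $0<\epsilon<1/2$, let $n$ be sufficiently large, and let $k,M$ be integers with $10\le k\le n^{1/2-\epsilon}$ and $1\le M\le k/10$. Then there is a two dimensional dataset $X$ of $n$ points on which the k-means algorithm takes at least $n^{c\epsilon k/M}$ iterations
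\begin{enumerate}
\item[(a)] from every set $C$ of $k$ data points with $\phi_C(X)\le n^{\epsilon}\cdot\OPT$, and
\item[(b)] from the k-means++ seeds, with probability at least $1-n^{-\epsilon M/2}$.
\end{enumerate}
\end{theorem}

Three values of $M$ are of particular interest.
\begin{itemize}
\item For $M=1$ we get $n^{\Omega(k)}$ iterations with high probability. This is optimal up to the constant in the exponent.
\item For $M=\lfloor\sqrt k\rfloor$ and $k\ge100$, a run takes $n^{\Omega(\sqrt k)}$ iterations except with probability $n^{-\Omega(\sqrt k)}$. So any scheme that abandons long runs and reseeds needs $n^{\Omega(\sqrt k)}$ iterations in expectation before one run converges.
\item For $M=\lceil 2k/(\epsilon\log_2 n)\rceil$ and $k\ge\log_2 n$, a run takes $n^{\Omega(\log n)}$ iterations except with probability $2^{-k}$.
\end{itemize}

By part (a) and Markov's inequality, any seeding that picks data points and has expected approximation factor $\alpha$ leads to a long run with probability at least $1-\alpha n^{-\epsilon}$. This covers greedy k-means++ with $O(\log k)$ candidates per step~\cite{gort23} and k-means++ with local search~\cite{ls19}. The restriction to data points cannot be dropped, since the algorithm stops at once from an optimal set of unrestricted centers. In Section~\ref{sec:discrete} we show that it can take $2^{\Omega(n)}$ iterations from the optimal {\em discrete} solution.

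\subsection{Our techniques}
As in \cite{av06,v11}, the long run comes from a chain of gadgets in which each gadget repeatedly restarts the next. Vattani's gadgets have geometrically increasing sizes. This does not suit k-means++, which is drawn to the largest ones. The datasets of \cite{jjy13,bja14} offset growing distances by shrinking cluster sizes, but they need exponentially many points to do so. We therefore keep all the centers at least a constant distance apart and put the hierarchy of scales into their {\em movements}. The proof rests on three observations.
\begin{itemize}
\item {\bf Observation 1}: If $k$ locations, called anchors, carry many points each, then every good seeding picks exactly these locations. (One heavy location is used in \cite{bja14} to force the first center.) The centers then barely move, and the algorithm becomes a network of linear threshold tests, one for each point that lies near a bisector. Abstract threshold networks are known to have exponentially long runs~\cite{go81}. The task is to find one that planar geometry allows.
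\item {\bf Observation 2}: If two clusters exchange two points that are at distance $\eta$ from each other, their centers move by an amount proportional to $\eta$. So a row of anchors can pass exponentially small signals in both directions.
\item {\bf Observation 3}: An exchange always moves its two centers in opposite directions, and our counter also needs a transfer that moves them in the same direction. We get one by reflecting the row in a parallel line and passing points among six clusters arranged in a cycle. Each of these clusters gains, or loses, points on two nearly opposite sides, so the large effects cancel.
\end{itemize}

\section{Proof of the Main Theorem}

We first make Observation 1 precise. A {\em plan of length $T$} consists of a finite set $A\subset\mathbb R^2$ of {\em anchors} and a finite multiset of points called {\em tokens}. Each token $x$ has two distinct anchors $u_x,v_x$, its {\em ends}, and an {\em owner} $o_t(x)\in\{u_x,v_x\}$ at each time $t=0,\dots,T$. In each step some token changes owner. Each anchor $a$ and each token $x$ has a {\em scale} $\eta_a,\eta_x\in(0,1]$. Define the {\em moment} of an anchor and the {\em pull} on a token by
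\begin{align*}
S_a(t)&=\sum_{x:\,o_t(x)=a}(x-a)-\sum_{x:\,o_0(x)=a}(x-a),\\
\pi_x(t)&=\langle x-v_x,S_{v_x}(t)\rangle-\langle x-u_x,S_{u_x}(t)\rangle .
\end{align*}
For $K\ge2$, the plan is {\em $K$-good} if the following hold for all tokens and times.
\begin{enumerate}
\item[(P1)] Distinct anchors are at distance at least $1$. Each anchor is an end of at most $K$ tokens. The scale of a token is within a factor $K$ of the scales of its ends.
\item[(P2)] $\|x-u_x\|=\|x-v_x\|\le2$, and every other anchor $a$ satisfies $\|x-a\|\ge\|x-u_x\|+(\eta_x+\eta_a)/K$.
\item[(P3)] $\|S_a(t)\|\le K\eta_a$ for every anchor $a$, and $|\langle x-a,S_a(t)\rangle|\le K\eta_x^2$ when $a$ is an end of $x$.
\item[(P4)] If $o_{t+1}(x)=v_x$ and $o_{t'+1}(x)=u_x$, where $0\le t,t'<T$, then $\pi_x(t)\ge\pi_x(t')+2\eta_x^2/K$.
\end{enumerate}
By (P3) and (P4), each token has a threshold $\theta_x$ with $|\theta_x|\le3K\eta_x^2$ such that
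\begin{equation}\label{eq:theta}
\pi_x(t)-\theta_x\ \begin{cases}\ge\eta_x^2/K&\text{if }o_{t+1}(x)=v_x,\\ \le-\eta_x^2/K&\text{if }o_{t+1}(x)=u_x.\end{cases}
\end{equation}
For an integer $W\ge100K^7$, a {\em $W$-dataset} of the plan contains the following points.
\begin{itemize}
\item At each anchor, $W$ or $W+1$ points.
\item For each token $x$, one point at $\tilde x=x-\frac{\theta_x}{W}\cdot\frac{v_x-u_x}{\|v_x-u_x\|^2}$.
\item For each token $x$, eight {\em ballast} points at $a-(x-a)/8$, where $a=o_0(x)$.
\end{itemize}
Points of the last two kinds are called {\em light}, and we say that they are {\em attached} to $o_0(x)$. We have $\|\tilde x-x\|\le3K\eta_x^2/W$ and $1/2\le\|x-u_x\|\le2$. Hence:
\begin{quote}
$(*)$ At most $9K$ light points are attached to each anchor. A light point is within distance $3$ of that anchor, and at distance at least $1/16$ from every anchor.
\end{quote}

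\begin{lemma}\label{lem:follow}
On a $W$-dataset of a $K$-good plan of length $T$, the k-means algorithm started from the anchors takes at least $T$ iterations.
\end{lemma}
\begin{proof}
We show by induction that in iteration $t\le T$, the center that started at $a$ receives the points at $a$, the ballast attached to $a$, and the points $\tilde x$ with $o_t(x)=a$. Let $c_a=a+\Delta_a$ be its position after $t<T$ iterations. Then
\[
W\Delta_a=\lambda_aS_a(t)+r_a,\qquad 0\le1-\lambda_a\le\frac{10K}{W},\qquad\|r_a\|\le\frac{3K^4\eta_a^2}{W}.
\]
For $t=0$ this holds with $\lambda_a=1$ and $r_a=0$. For $t\ge1$, the ballast supplies the second sum in the definition of $S_a(t)$, the cluster has $W/\lambda_a\le W+10K$ points, and $r_a$ collects at most $K$ shifts $\tilde x-x$. In particular $\|\Delta_a\|\le2K\eta_a/W\le1/50$.

The points at $a$ and the ballast attached to $a$ are within $1/4$ of $a$, so they choose $c_a$. Now consider a token $x$ with ends $u=u_x$ and $v=v_x$. For any other anchor $a$, (P2) gives
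\[
\|\tilde x-c_a\|-\|\tilde x-c_u\|\ge\frac{\eta_x+\eta_a}{K}-\frac{6K\eta_x^2+2K\eta_a+2K^2\eta_x}{W}>0 .
\]
The choice between $c_u$ and $c_v$ is decided by the sign of
\begin{align*}
\tfrac W2\left(\|\tilde x-c_u\|^2-\|\tilde x-c_v\|^2\right)={}&-\theta_x+\langle\tilde x-v,W\Delta_v\rangle-\langle\tilde x-u,W\Delta_u\rangle\\
&+\tfrac W2\left(\|\Delta_u\|^2-\|\Delta_v\|^2\right).
\end{align*}
Compare this with $\pi_x(t)-\theta_x$. Each end $a$ contributes four errors, which come from $\lambda_a$, from $r_a$, from $\tilde x-x$ and from $\|\Delta_a\|^2$. In units of $\eta_x^2/W$ they are at most $10K^2$, $6K^6$, $6K^2$ and $2K^4$. The total is at most $48K^6\eta_x^2/W<\eta_x^2/(2K)$. By (\ref{eq:theta}), the point $\tilde x$ chooses the center of $o_{t+1}(x)$.

Consecutive assignments differ, so the algorithm does not stop before iteration $T$. \qed
\end{proof}

\subsection{A Counting Procedure}

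Fix integers $b,m\ge1$. Our plan will imitate a counter with levels $1,\dots,m$. Level $i$ has four integer registers $G_i,D_i,H_i,E_i$, and we write $q_i=E_i-5H_i$. Let $d(e)=e+1$ if $e\equiv4\pmod5$, and $d(e)=e$ otherwise. A level has the following states, listed in cyclic order.
\[
\begin{array}{l|cccc}
\text{state}&\ G\ &D&H&E\\\hline
\st{Idle}&0&-1&0&-1\\
\st{Wake}_1&2&-1&0&-1\\
\st{Wake}_2&2&5b+2&0&-1\\
\st{Wake}_3&1&\ 5b(b+1)\ &0&\ 5b+1\\
\st{Run}(e),\ \ e=5b+1,5b,\dots,-1\ \ &1&d(e)&\lfloor(e+2)/5\rfloor&e\\
\st{Done}&1&-1&0&-1
\end{array}
\]
Note that {\em the value of $D$ determines the value of $H$}. We have $q>0$ exactly in the states $\st{Wake}_3$, $\st{Run}(5r+2)$ and $\st{Run}(5r+1)$, and $q=0$ exactly in the states $\st{Run}(5r)$.

\begin{quote}
{\bf Count}: At time $0$, level $1$ is in $\st{Wake}_3$ and all other levels are in $\st{Idle}$. In each step every level $i$ moves to its next state, with two exceptions. It stays in $\st{Idle}$ if $q_{i-1}\le0$, and it stays in $\st{Run}(5r)$ if $G_{i+1}>0$. Here $G_{m+1}=0$. The procedure ends at the time $T$ when level $1$ reaches $\st{Done}$.
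\end{quote}
The register $G_1$ equals $1$ throughout.

\begin{lemma}\label{lem:length}
For $2\le i\le m$, the following hold at all times.
\begin{enumerate}
\item[(i)] If level $i-1$ is in a state $\st{Run}(5r+1)$, then level $i$ is in $\st{Wake}_1$.
\item[(ii)] If level $i-1$ is in a state $\st{Run}(5r)$, then level $i$ is not in $\st{Wake}_1$.
\item[(iii)] If level $i-1$ is in any other state, then level $i$ is in $\st{Idle}$.
\end{enumerate}
Moreover $(b+1)^m\le T<\infty$, and some register changes in every step.
\end{lemma}
\begin{proof}
The three statements hold at time $0$. We check that a step preserves them, according to the state of level $i-1$.
\begin{itemize}
\item From $\st{Wake}_3$ or $\st{Run}(5r+2)$ it enters a state of type (i), while level $i$ moves from $\st{Idle}$ to $\st{Wake}_1$.
\item From $\st{Run}(5r+1)$ it enters $\st{Run}(5r)$, while level $i$ enters $\st{Wake}_2$.
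\item It stays in $\st{Run}(5r)$ as long as level $i$ is not idle, and a level that is not idle cannot enter $\st{Wake}_1$. Once level $i$ is idle, level $i-1$ moves to $\st{Run}(5r-1)$, and level $i$ stays idle because $q_{i-1}=0$.
\item In the remaining states $q_{i-1}<0$. Level $i$ stays idle, and the next state of level $i-1$ is of type (iii).
\end{itemize}
So a passage of level $i-1$ from $\st{Wake}_3$ to $\st{Done}$ contains exactly $b+1$ such passages of level $i$, one for each $r=b,\dots,0$. A passage of level $m$ takes $5b+4$ steps. This gives the bounds on $T$. Finally, the last level that is not idle never waits, so its registers change. \qed
\end{proof}

Say that a register is {\em driven by} a tuple if, for $0\le t<T$, its value at time $t+1$ is a fixed nondecreasing function of the tuple at time $t$. Tuples are ordered lexicographically. The next lemma will give us (P4).

\begin{lemma}\label{lem:driven}
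\begin{enumerate}
\item[(a)] For $2\le i\le m$, $G_i$ is driven by $(q_{i-1},G_i,D_i)$.
\item[(b)] $D_i$ is driven by $(G_i,D_i,E_i)$.
\item[(c)] $E_i$ is driven by $(D_i,E_i,G_{i+1})$.
\item[(d)] $H_i$ is driven by $E_i$. It is also driven by $D_i+5bH_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:length}, the next value is $0$ if $q_{i-1}<0$ and $2$ if $q_{i-1}>0$. Suppose $q_{i-1}=0$. The possible states, ordered by $(G_i,D_i)$, are $\st{Idle}$, $\st{Done}$, the $\st{Run}$ states, $\st{Wake}_3$ and $\st{Wake}_2$. The next value is $0$ for the first two and $1$ for the rest.

(b) The order is $\st{Idle}$, $\st{Done}$, $\st{Run}(-1),\dots,\st{Run}(5b+1)$, $\st{Wake}_3$, $\st{Wake}_1$, $\st{Wake}_2$. The next value is $-1$ for the first three states. For $\st{Run}(e)$ with $e\ge0$ it is $d(e-1)$, whether or not the level waits, because $d(5r-1)=d(5r)$. For the last three states it is $5b+1$, $5b+2$ and $5b(b+1)$.

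(c) The states $\st{Idle}$, $\st{Wake}_1$ and $\st{Done}$ share the smallest pair $(D_i,E_i)$, and $\st{Run}(-1)$ follows them. For these four the next value is $-1$. Then come $\st{Run}(0),\dots,\st{Run}(5b+1)$. For $\st{Run}(e)$ the next value is $e$ if $5\mid e$ and $G_{i+1}>0$, and $e-1$ otherwise. Last come $\st{Wake}_2$ and $\st{Wake}_3$, with next value $5b+1$.

(d) In every state the next value of $H$ is $\lfloor(E+1)/5\rfloor$. We claim that this equals $\max\{0,\lfloor(D+5bH)/(5b+5)\rfloor\}$. In $\st{Run}(5r+j)$ with $j=-1,0,1,2,3$, the next value is $r$, and $D+5bH-(5b+5)r$ equals $0,0,1,2,5b+3$ respectively. In $\st{Wake}_3$ both expressions equal $b$. In the other states both equal $0$. \qed
\end{proof}

\subsection{The counter fits in the plane}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.5cm,y=1cm,font=\small]
\draw[dashed] (-2.5,0)--(4.5,0);
\draw[gray] (-2,2.4)--(0,2.4)--(2,1.6)--(4,1.6);
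\foreach \p in {(-2,2.4),(0,2.4),(2,1.6),(4,1.6),(-1,0),(3,0)} \fill \p circle (3pt);
\node[above] at (-2,2.5) {$R$}; \node[above] at (0,2.5) {$P$};
\node[above] at (2,1.7) {$Q$}; \node[above] at (4,1.7) {$R^+$};
\node[below] at (-1,-0.1) {$U$}; \node[below] at (3,-0.1) {$V$};
\foreach \p in {(-1,2.95),(-1,1.85),(1,2.65),(1,1.45),(3,1.9),(3,1.12)} \draw \p circle (2pt);
\node[above] at (-1,3.0) {$D$}; \node[above] at (1,2.7) {$E$}; \node[above] at (3,1.95) {$G^+$};
\node at (-0.85,0.95) {$\times$}; \node[below] at (-0.85,0.88) {$x_1$};
\node at (1,2.32) {$\times$}; \node[right] at (1.03,2.32) {$x_2$};
\node at (2.85,0.95) {$\times$}; \node[below] at (2.85,0.88) {$x_3$};
\end{tikzpicture}
\caption{The upper half of one block, not to scale. Dots are anchors. Circles are the sites of $D$, $E$ and $G^+$, and crosses are the sites of $H$. The block is symmetric about the dashed axis.}
\label{fig:block}
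\end{figure}

\begin{lemma}\label{lem:plan}
There is a universal constant $\kappa$ such that for all $b,m\ge1$ there is a $(2b)^\kappa$-good plan with $8m+2$ anchors, diameter $O(m)$ and length at least $(b+1)^m$.
\end{lemma}
\begin{proof}
Let $B=C_0b^2$, where $C_0$ is a large universal integer, and let $\sigma=1/B$. We write $\tO(z)$ for a quantity of absolute value at most $B^{O(1)}z$. Put $\eta_i=B^{-C_1-4i}$. No constant hidden in $O$ or $\tO$ below depends on $C_1$, and we choose the universal constant $C_1$ last, sufficiently large.

\medskip\noindent{\em The blocks.}
The plan has blocks $1,\dots,m$; see Figure~\ref{fig:block}. We describe block $i$ in its own coordinates. We write $\eta,G,D,H,E,q$ for $\eta_i,G_i,D_i,H_i,E_i,q_i$, and $G^+,D^+$ for $G_{i+1},D_{i+1}$, with $D_{m+1}=0$. Set
\[
s=1-(14-\sigma)\eta,\qquad \ell=1-13.5\,\eta,\qquad p=s+(2bB-16+4\sigma)\eta^2 .
\]
Four anchors form a row:
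\[
R=(-2\ell,1),\quad P=(0,1),\quad Q=(2p,1-8\eta),\quad R^+=(2p+2\ell,1-8\eta).
\]
Let $x_2=(\mu,1-\sigma\eta)$ lie on the bisector of $P$ and $Q$. Thus
\[
\mu=p+4(4-\sigma)\eta^2/p=s+2bB\eta^2+\tO(\eta^3).
\]
Let $\nu=4p-\mu+8\eta^2$. Two more anchors lie on the horizontal axis:
\[
U=(-s-\sqrt{14b}\,B\eta,\ 0),\qquad V=(\nu+\sqrt2\,\eta,\ 0).
\]
Let $x_1$ be the point with abscissa $-s$ on the bisector of $U$ and $P$. Let $x_3$ be the point with abscissa $\nu$ on the bisector of $Q$ and $V$.

To find their ordinates, consider a point equidistant from two anchors of ordinates $y>0$ and $0$, at horizontal distances $z$ and $g$ from them. Its ordinate is $z+((z-y)^2-g^2)/(2y)$. Since $\nu-2p=s+\tO(\eta^2)$, both $x_1$ and $x_3$ have ordinate $s+\tO(\eta^2)$. We obtain the cancellations of Observation 3:
\begin{equation}\label{eq:cancel}
\begin{aligned}
x_1+x_2-2P&=\bigl(2bB\eta^2+\tO(\eta^3),\ -14\eta+\tO(\eta^2)\bigr),\\
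x_2+x_3-2Q&=\bigl(8\eta^2,\ 2\eta+\tO(\eta^2)\bigr).
\end{aligned}
\end{equation}

The tokens sit at nine {\em sites}, listed below. Each of the first six is the point with ordinate $1+h\eta$ on the bisector of its two ends. All nine have the form $(\tau+\tO(\eta),\,1+h\eta+\tO(\eta^2))$.
\[
\begin{array}{c|c|c|c|c|c}
\text{site}\ &\ \text{register}\ &\ \text{weight}\ &\ u_x\to v_x\ &\ \tau\ &h\\\hline
x_D&D&B^3&P\to R&-1&5\\
x_D'&D&B^3&R\to P&-1&-5\\
x_E&E&B&P\to Q&1&1\\
x_E'&E&B&Q\to P&1&-9\\
x_G&G^+&1&R^+\to Q&3&-3\\
x_G'&G^+&1&Q\to R^+&3&-13\\
x_1&H&25B&U\to P&-1&\ -14+\sigma\\
x_2&H&25B&Q\to P&1&-\sigma\\
x_3&H&25B&Q\to V&3&\ -14+\sigma
\end{array}
\]
The arrows are as shown when $i$ is odd, and they are all reversed when $i$ is even.

Consider a site with register $Z$ and weight $w$. For each integer $j$ with $\min_tZ(t)<j\le\max_tZ(t)$, we put $w$ tokens at the site. They are owned by $v_x$ when $Z(t)\ge j$ and by $u_x$ otherwise. So raising $Z$ by one moves $w$ tokens along the arrow. A constant register has no tokens.

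Next we add the mirror images of all anchors and tokens in the horizontal axis, with mirrored ends and owners. The anchors $U$ and $V$ are their own images. Finally we scale block $i$ by $\prod_{j<i}(1-8\eta_j)\in[0.99,1]$ and translate it horizontally, so that its anchor $R$ coincides with the anchor $R^+$ of block $i-1$. The tokens and anchors of block $i$ get scale $\eta_i$, and a shared anchor gets the smaller of its two scales.

There are $2(3m+1)+2m=8m+2$ anchors. By Lemma~\ref{lem:length} this is a plan of length $T\ge(b+1)^m$. We verify (P1)--(P4) with $K=B^{O(1)}$. It suffices to treat the upper half of one block, in its own coordinates.

\medskip\noindent{\em Conditions (P1) and (P2).}
The closest anchors are about $\sqrt2$ apart, each anchor is an end of $O(b^2B^3)$ tokens, and adjacent scales differ by a factor $B^4$. This gives (P1).

Each site is equidistant from its ends, at distance $1+\tO(\eta)$. All other anchors are at distance more than $2$, with the following exceptions.
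\begin{itemize}
\item The sites of $D$ and of $G^+$ are at distance $\ell+\tO(\eta^2)$ from their ends. Their distance from $U$ or $V$ is at least their ordinate, which is at least $\ell+\eta/2$.
\item The sites $x_1$ and $x_3$ are at distance $s+\tO(\eta^2)$ from their ends. Their distance from $R$ and $R^+$ respectively is $2\ell-s+\tO(\eta^2)=s+(1-2\sigma)\eta+\tO(\eta^2)$.
\end{itemize}
In these cases the gap is at least $\eta/4$, and the third anchor has scale at most $\eta$. This gives (P2).

\medskip\noindent{\em Condition (P3).}
From now on each register stands for its change since time $0$. This does not affect any comparison between two times. We may take $i$ odd. For even $i$ the arrows of the block and of both its neighbors are reversed, which negates the moments and leaves the pulls unchanged.

We have $x_D-x_D'=x_G-x_G'=(0,10\eta)$ and $x_E-x_E'=(40\eta^2/p,10\eta)$. Together with (\ref{eq:cancel}) this gives the following moments, up to errors $\tO(\eta^3)$ in the first coordinate and $\tO(\eta^2)$ in the second:
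\begin{align*}
S_R&=10\,\bigl(0,\ (B^4G+B^3D)\eta\bigr),\\
S_P&=10\,\bigl((5bB^2H-4BE)\eta^2,\ -(B^3D+BE+35BH)\eta\bigr),\\
S_Q&=10\,\bigl(4Bq\,\eta^2,\ (Bq+G^+)\eta\bigr),\\
S_{R^+}&=10\,\bigl(0,\ -(G^++D^+/B)\eta\bigr).
\end{align*}
The terms in $G$ and $D^+$ come from the neighboring blocks, whose arrows are reversed. In $S_Q$, a unit of $E$ contributes $B(40\eta^2,10\eta)$ and a unit of $H$ contributes $-25B(8\eta^2,2\eta)$. This is how the difference $q=E-5H$ arises. At $U$ and $V$ the vertical contributions of a site and its mirror image cancel, so we have exactly
\[
S_U=(-50\sqrt{14b}\,B^2H\eta,\ 0),\qquad S_V=(-50\sqrt2\,BH\eta,\ 0).
\]
For a site $x$ with parameters $(\tau,h)$ and an end $a$ of $x$, let $f_a=\langle x-a,S_a\rangle/(10\eta^2)$. Up to errors $\tO(\eta)$,
\begin{align*}
f_R&=(B^4G+B^3D)h,\\
f_P&=-B^3Dh-BE(h+4\tau)+(5bB^2\tau-35Bh)H,\\
f_Q&=Bq(h+4\tau)+G^+(h+8),\\
f_{R^+}&=-(G^++D^+/B)(h+8),\\
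f_U&=-70bB^3H,\qquad f_V=10BH.
\end{align*}
All moments are $\tO(\eta)$ and all $f_a$ are $\tO(1)$. This gives (P3).

\medskip\noindent{\em Condition (P4).}
We have $\pi_x/(10\eta^2)=f_{v_x}-f_{u_x}$. The registers $D,D^+$ are $O(b^2)$, the quantities $E,H,q$ are $O(b)$, and $G,G^+$ are $O(1)$. Substituting the parameters of each site gives, up to errors $\tO(\eta)$:
\[
\begin{array}{c|l|l}
\text{site}\ &\ \pi_x/(10\eta^2)&\ \text{tuple}\\\hline
x_D&\ 5B^4G+10B^3D+BE+(175B+5bB^2)H&\ (G,D,E)\\
x_D'&\ 5B^4G+10B^3D+9BE+(175B-5bB^2)H\ &\ (G,D,E)\\
x_E&\ B^3D+10BE+9G^++(10B-5bB^2)H&\ (D,E,G^+)\\
x_E'&\ 9B^3D+10BE+G^++(290B+5bB^2)H&\ (D,E,G^+)\\
x_G&\ 9Bq+10G^++5D^+/B&\ (q,G^+,D^+)\\
x_G'&\ Bq+10G^++5D^+/B&\ (q,G^+,D^+)\\
x_1&\ 14B^3(D+5bH)+O(b^2B^2)&\ D+5bH\\
x_2&\ B^2(D+5bH)+O(bB)&\ D+5bH\\
x_3&\ 2BE+O(b)&\ E
\end{array}
\]
The constants in the last three rows do not depend on $C_0$.

We claim that in each row, if the tuple is lexicographically larger at time $t$ than at time $t'$, then the displayed expression is larger by at least $5/B$. In the first four rows the term in $H$ varies by $O(b^2B^2)$, which is less than $B^3/2$ for large $C_0$. That term does not vary at all when $D$ is the same at both times, because $D$ determines $H$. Apart from it, in each of the first six rows the coefficient of an entry of the tuple is at least $5/B$, and is at least ten times the total variation of the terms for the later entries. In the last three rows the leading coefficient is at least ten times the variation of the remainder. This proves the claim.

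Now suppose $o_{t+1}(x)=v_x$ and $o_{t'+1}(x)=u_x$. Then the register of $x$ is larger at time $t+1$ than at time $t'+1$. By Lemma~\ref{lem:driven}, the tuple in its row is larger at time $t$ than at time $t'$. Hence
\[
\pi_x(t)-\pi_x(t')\ge10\eta^2\bigl(5/B-\tO(\eta)\bigr)\ge\eta^2/B .
\]
This gives (P4). Finally, $K=B^{O(1)}\le(2b)^\kappa$ for a universal $\kappa$, and the four conditions only get weaker as $K$ grows. \qed
\end{proof}

\subsection{k-means++ picks the anchors}

\begin{lemma}\label{lem:seed}
Let $X$ be a $W$-dataset of a $K$-good plan whose anchor set $A$ has size $k$.
\begin{enumerate}
\item[(a)] $\OPT\le81Kk$, and every set $C\ne A$ of $k$ data points has $\phi_C(X)\ge W/256$.
\item[(b)] For every integer $j\ge1$,
\[
\pr[\textrm{k-means++ picks at least $j$ light points}]\le\left(\frac{10^5Kk(1+\ln k)}{W}\right)^{j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By $(*)$ we have $\phi_A(X)\le9\cdot9Kk$. Any other $C$ misses an anchor, and each of the points at that anchor pays at least $1/256$.

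(b) Condition on any choice of the first $t$ centers, where $1\le t<k$. At least $k-t$ anchors are not yet chosen. Let $d_a\ge1/16$ be the distance from such an anchor $a$ to the nearest center, and let $\Sigma=\sum_ad_a^2\ge(k-t)/256$. The total cost is at least $W\Sigma$.

A light point attached to a chosen anchor costs at most $9$. One attached to an unchosen anchor $a$ costs at most $(3+d_a)^2\le49^2d_a^2$. So the next center is light with probability at most
\[
\frac{81Kk+9\cdot49^2K\Sigma}{W\Sigma}\le\frac{10^5Kk}{W(k-t)}=:p_t .
\]
The first center is light with probability at most $9K/W\le p_0$. A union bound over all sets of $j$ steps gives the bound $(\sum_{t<k}p_t)^j$. \qed
\end{proof}

We can now combine the lemmas.

\begin{proof}[of the main theorem]
Let
\[
m=\left\lfloor\frac{k/M-2}{8}\right\rfloor\ge\frac{k}{18M},\qquad b=\left\lfloor\tfrac12\,n^{\epsilon/(10\kappa)}\right\rfloor,\qquad K=(2b)^\kappa\le n^{\epsilon/10}.
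\]
Take $M$ copies of the plan of Lemma~\ref{lem:plan}. Its length is $T\ge(b+1)^m\ge n^{c\epsilon k/M}$ for a universal $c>0$. To bring the number of anchors to $k$, extend the first copy to the left by anchors without tokens, placed on the axis at intervals of $10$. Each copy has diameter $O(k)$, which is less than $n$. Translate the copies so that they are at least $2n^{M+2}$ apart. Each copy is a $K$-good plan, and so is their union.

There are $L\le9Kk$ light points. Let $W=\lfloor(n-L)/k\rfloor\ge n/(2k)$. For large $n$,
\[
W\ge100K^7\qquad\text{and}\qquad\frac{W}{Kk}\ge\frac{n^{1.9\epsilon}}{2}.
\]
Let $X$ be a $W$-dataset of the union that has exactly $n$ points.

\medskip\noindent(a) By Lemma~\ref{lem:seed}(a), any $k$ data points other than the anchors cost at least $\frac{W}{256\cdot81Kk}\OPT>n^\epsilon\,\OPT$. So $C$ is the set of anchors, and Lemma~\ref{lem:follow} applies.

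\medskip\noindent(b) Suppose some copy receives no seed. Then some step picked a point from a copy that already had a seed while another copy had none. A given step does this with probability at most $n\cdot n^2/n^{2M+4}$, so the event has probability at most $n^{-2M}$. By Lemma~\ref{lem:seed}(b), the probability of picking at least $M/2$ light points is at most $(n^{-1.5\epsilon})^{M/2}$. For large $n$ these two bounds sum to at most $n^{-\epsilon M/2}$.

Suppose neither event occurs. The seeds are at distinct locations, so the number of missed anchors equals the number of light seeds. Hence fewer than $M$ copies contain a light seed or a missed anchor, and in some copy the seeds are exactly the anchors.

The copies are far apart and each contains a center. By induction, every point is always assigned to a center that started in its own copy, and every center stays in the convex hull of that copy. So the algorithm runs on each copy separately. By Lemma~\ref{lem:follow} it takes at least $T$ iterations on the copy seeded by its anchors. \qed
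\end{proof}

\section{The Discrete k-means Problem}\label{sec:discrete}

The restriction on $k$ in the main theorem comes from making a single anchor outweigh all the light points together. If the seeds solve the discrete problem exactly, an anchor only has to outweigh the light points in a bounded region. The number of iterations can then be exponential in $n$ itself.

\begin{theorem}
For infinitely many $n$ there are a two dimensional dataset of $n$ points and a value $k=\Theta(n)$ such that the discrete k-means problem has a unique optimal set of center locations, and the k-means algorithm started there takes $2^{\Omega(n)}$ iterations.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:plan} with $b=1$, so that $K$ is a constant and $k=8m+2$. Take a $W$-dataset with $W$ a sufficiently large constant. Then $n=\Theta(m)$, and by Lemma~\ref{lem:follow} the run from the anchor set $A$ takes at least $2^m$ iterations.

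Let $C\ne A$ consist of $k$ data points. It misses $j\ge1$ anchors and contains at most $j$ light points. The points at the missed anchors pay at least $jW/256$ more under $C$ than under $A$. By $(*)$, a point that pays less under $C$ is light and lies within distance $3$ of a light center. It is therefore attached to an anchor within distance $6$ of that center. Anchors are at least $1$ apart, so there are at most $169$ such anchors for each light center. The total saving is at most $j\cdot169\cdot9K\cdot9$, which is less than $jW/256$ once $W\ge4\cdot10^6K$. Hence $\phi_C(X)>\phi_A(X)$. \qed
\end{proof}

\section{Conclusions and Open Problems}

For $10\le k\le n^{1/2-\epsilon}$, the worst-case number of iterations of the k-means algorithm in the plane is $n^{\Theta(k)}$. This is so whether the starting centers are chosen by an adversary, by k-means++, or by an exact solver for the discrete problem.

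Our bounds concern exact convergence. The centers move very little on our datasets, so a rule that stops once the movement is small would end the run early. Is there a planar dataset on which k-means++ is likely to stall for exponentially many iterations and then lower its cost by a large factor? Two quantitative questions also remain. Can k-means++ be made to take $2^{\Omega(n)}$ iterations in the plane with high probability? Can $2^{\Omega(k)}$ iterations be forced with probability $1-2^{-\Omega(k)}$ on a planar dataset of size polynomial in $k$?

\begin{thebibliography}{99}

\bibitem{adk09} A.~Aggarwal, A.~Deshpande, and R.~Kannan. Adaptive sampling for k-means clustering. In {\em APPROX-RANDOM}, pages 15--28, 2009.

\bibitem{amr11} D.~Arthur, B.~Manthey, and H.~R\"oglin. Smoothed analysis of the k-means method. {\em Journal of the ACM}, 58(5), 2011.

\bibitem{av06} D.~Arthur and S.~Vassilvitskii. How slow is the k-means method? In {\em SoCG}, pages 144--153, 2006.

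\bibitem{av07} D.~Arthur and S.~Vassilvitskii. k-means++: the advantages of careful seeding. In {\em SODA}, pages 1027--1035, 2007.

\bibitem{bja14} A.~Bhattacharya, R.~Jaiswal, and N.~Ailon. A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912, 2014.

\bibitem{br13} T.~Brunsch and H.~R\"oglin. A bad instance for k-means++. {\em Theoretical Computer Science}, 505:19--26, 2013.

\bibitem{go81} E.~Goles and J.~Olivos. The convergence of symmetric threshold automata. {\em Information and Control}, 51:98--104, 1981.

\bibitem{gort23} C.~Grunau, A.~A. \"Oz\"udo\u{g}ru, V.~Rozho\v{n}, and J.~T\v{e}tek. A nearly tight analysis of greedy k-means++. In {\em SODA}, 2023.

\bibitem{iki94} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In {\em SoCG}, pages 332--339, 1994.

\bibitem{jjy13} R.~Jaiswal, P.~Jain, and S.~Yadav. A bad 2-dimensional instance for k-means++. arXiv:1306.4207, 2013.

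\bibitem{ls19} S.~Lattanzi and C.~Sohler. A better k-means++ algorithm via local search. In {\em ICML}, 2019.

\bibitem{mnv12} M.~Mahajan, P.~Nimbhorkar, and K.~Varadarajan. The planar k-means problem is NP-hard. {\em Theoretical Computer Science}, 442:13--21, 2012.

\bibitem{mr23} B.~Manthey and J.~van Rhijn. Worst-case and smoothed analysis of the Hartigan--Wong method for k-means clustering. arXiv:2309.10368, 2023.

\bibitem{r26} A.~Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

\bibitem{v11} A.~Vattani. k-means requires exponentially many iterations even in the plane. {\em Discrete \& Computational Geometry}, 45(4):596--616, 2011.

\end{thebibliography}

\end{document}
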